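# How Many Portals Do Capacitated Euclidean k-Medians Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the capacitated k-median problem, $n$ points of $\mathbb R^d$ must be assigned to $k$ medians, at most $B$ to each, so that the total distance is as small as possible. Arora, Raghavan and Rao showed that, for inputs of polynomial spread, some $(1+1/c)$-approximate solution crosses each cell of a shifted quadtree only at $O(c\log n)^{d-1}$ points called portals. Without capacities, the dependence on $n$ was later removed by fitting the dissection to the solution. We show that with capacities it cannot be removed.

We fix $d\ge2$ and $c$, allow any bounded-degree dissection into convex cells, let cells and portals depend on the optimum, and let points be reassigned. For axis-parallel cells, the worst case needs $\Omega(c\log n)^{d-1}$ portals on some cell, so the original bound is optimal. For arbitrary convex cells in the plane, the worst-case number at polynomial spread is $\Theta\big(c(\log n)^{3/4}(\log\log n)^{1/4}\big)$. For convex cells in three or more dimensions it is superlogarithmic. These bounds are unconditional. They concern the existence of portal-respecting solutions, not the running time of arbitrary algorithms.

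## 1 Introduction

In the capacitated k-median problem we are given $n$ points, a number $k$ of medians and a capacity $B$. We place the medians, assign at most $B$ points to each, and pay the sum of the distances from the points to their medians.

The approximation schemes of Arora, Raghavan and Rao [5] rest on a structure theorem. If $m$ portals are placed on each side of each square of a randomly shifted quadtree, then forcing a solution through the portals raises its cost by a factor $1+O(\log n/m)$. They observe that this holds with capacities too. Their tables are exponential in the number of portals, so the factor $\log n$ is responsible for the running time $n^{O(c)}$ in the plane and for the quasi-polynomial time in higher dimensions.

This paper determines how far the planar structure theorem can be improved when there are capacities and the cells are convex. With rectangles parallel to the axes it cannot be improved at all. With general convex cells, $\log n$ can be replaced by $(\log n)^{3/4}(\log m)^{1/4}$ and by nothing smaller. Both lower bounds extend to every fixed dimension.

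**Related prior work:** Without capacities, Kolliopoulos and Rao [15] made the number of portals independent of $n$ by using rectangles adapted to the optimal solution. Cohen-Addad, Feldmann and Saulpic [10] did so by preprocessing the input, and Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [11] reduced the count in that approach to $O(c\log c)^{d-1}$.

Cohen-Addad [9] notes that the reassignments in [15] do not respect capacities. He gives an approximation scheme for the capacitated problem that is polynomial in the plane and quasi-polynomial in higher dimensions. Cheng, Mo and Ding [8] ask for a polynomial scheme when $d\ge3$.

The closest lower bounds we know concern metric embeddings. Alon, Karp, Peleg and West [3] and Carroll and Goel [7] prove logarithmic average stretch for the grid in trees and in graphs of bounded treewidth. There the pairs to be joined are fixed, whereas a clustering may exchange partners and cancel crossings. Naor and Schechtman [18], Gartland and Ostrovskii [12], and Gartland, Ostrovskii, Rabani and Young [13] bound the distortion of transportation cost in $L_1$. There one map must serve all inputs, whereas our dissection is chosen after the input is known. We know of no earlier lower bound on portals that allows both freedoms.

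### 1.1 Statement of problems and results

The input is a multiset in $\mathbb R^d$, medians may be placed anywhere, and OPT is the optimal cost. The *spread* is the ratio of the largest to the smallest nonzero distance. We fix $d\ge2$ and a branching bound $b\ge2$, and constants may depend on both.

**Definition 1** A *convex dissection* is a finite rooted tree of convex subsets of $\mathbb R^d$, called *cells*. The root contains all medians. An internal cell has at most $b$ children, which are disjoint subsets of it and together contain all its medians. The medians in a leaf coincide. The dissection is *axis-parallel* if each cell is a product of intervals.

Each cell has a set of *portals*, which may be any points of $\mathbb R^d$. A path from $x$ to $y$ is *light* if it visits a portal of every cell containing $x$ but not $y$, from smallest to largest, and then a portal of every cell containing $y$ but not $x$, from largest to smallest. A *light solution* joins every point to its median by a light path, and pays the total length of the paths.

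This covers k-d trees, binary space partitions and shifted quadtrees (a wrapped-around square is counted as its rectangular pieces).

**Theorem 1** *There is $\gamma>0$ such that the following holds for all large $n$ and all integers $m$ with $\sqrt{\log n}\le m\le n^\gamma$. Some instance in $\mathbb R^d$ has at most $n$ points and spread at most $n$, and each of its solutions that is light for a convex dissection with at most $m^{d-1}$ portals per cell costs at least*
$$\Big(1+\gamma\,\frac{(\log n)^{\frac{d+1}{2d}}(\log m)^{\frac{d-1}{2d}}}{m}\Big)\mathrm{OPT}.$$

**Theorem 2** *For axis-parallel dissections, Theorem 1 holds with the bound $(1+\gamma\log n/m)\,\mathrm{OPT}$.*

**Theorem 3** *Let $n$ be large and $\sqrt{\log n}\le m\le n$. Every planar instance with at most $n$ points and spread at most $n$ has a solution that is light for a binary convex dissection with at most $m$ portals per cell, and that costs at most*
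$$\Big(1+O\Big(\frac{(\log n)^{3/4}(\log m)^{1/4}}{m}\Big)\Big)\mathrm{OPT}.$$

Theorem 2 matches [5], and Theorem 3 shows that Theorem 1 is tight in the plane. Removing portals never helps, so the counts in the abstract follow.

In dimension $d$, any constant approximation ratio requires $\Omega((\log n)^{(d^2-1)/2d})$ portals on some cell. For $d=3$ the exponent is $4/3$. Thus for $d\ge3$ a table with two or more independent choices per portal has superpolynomial size, whichever convex dissection is used.

Our instances have a large capacity and repeated points. The same lower bounds hold for Euclidean bipartite matching on distinct points (Section 3.2). Theorem 3 is an existence statement: its dissection is built from the optimum.

### 1.2 Our techniques

Take many short client–median pairs that point in roughly the same direction. A cut across them carries a net flux, which no reassignment can cancel and which must be moved to the portals. A dissection can respond with long thin cells that follow the pairs. We hinder it by perturbing the direction through an angle $\theta$ at each of $J$ scales. The directions stay coherent for $\theta$ up to about $J^{-1/2}$.

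In a planar cell of aspect ratio $A$, a crosswise cut then loses a fraction $1/(Am)$ of the cost and a lengthwise cut loses $\theta A/m$. The best choice is $A=J^{1/4}$, for a total loss of $J^{3/4}/m$. We make each perturbation serve for $\log m$ sizes of cell, with $J\approx\log n/\log m$. A similar balance between aspect ratios and square sums produces a fourth power in the work of Naor and Young [19].

We add the losses using one dual potential built from all scales, as in Ajtai, Komlós and Tusnády [1]. The upper bound cancels crossings in the spirit of Arora's patching [4], and shows by a martingale argument that directions cannot vary faster than in our example. Its analytic tools are a Calderón–Zygmund stopping rule and the energy method for projections [2, 14].

## 2 Random clusters and the flux argument

This section constructs the instance and shows that every convex set sees it as a continuous flow. We use two standard facts, both inside a ball of bounded radius.

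**(F1)** The points within $\sigma\le1$ of the boundary of a convex set have volume $O(\sigma)$, and are covered by $O(\sigma^{1-d})$ grid cubes of side $\sigma$.

**(F2)** The convex sets have a $\sigma$-net of size $\exp O(\sigma^{-(d-1)/2})$ in Hausdorff distance [6]. The 1-Lipschitz functions bounded by 1 have a $\sigma$-net of size $\exp O(\sigma^{-d})$ in the supremum norm [16].

For large constants $c_0,c_1$ put
$$M=m^{c_0},\qquad J=\Big\lfloor\frac{\log n}{4d\log M}\Big\rfloor,\qquad \ell=\frac1{2(d-1)\lceil\sqrt m\,\rceil},$$
$$a=\lceil c_1J^{1/2d}\rceil,\qquad A=a^{d-1},\qquad \theta=a^{-d}.$$
For small $\gamma$ we have $J=\Theta(\log n/\log m)$ and $J\le m^2$. Also $a=O(m^{1/d})$ and $\cos^J\theta\ge1/2$.

There are $2(d-1)$ *types* $\iota=(i,\pm)$, $2\le i\le d$, with directions $u_\iota=\cos\theta\,e_1\pm\sin\theta\,e_i$. Divide the real line into intervals of length $\ell$ and label them cyclically by the types. Let $\chi_\iota(x)$ be the probability that $x+\xi$ gets label $\iota$, for $\xi$ uniform in $[-\ell/4,\ell/4]$. This function is $O(1/\ell)$-Lipschitz and equals 1 on the middle half of each interval of type $\iota$. Define the vector field
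$$V(x)=\sum_\iota\chi_\iota(x_1)\,u_\iota .$$

We draw centers from Matérn's process [17]: take a Poisson process of intensity 1 and delete every point that has another within $5\sqrt d$. The result has constant intensity $\beta>0$. Its restrictions to sets more than $10\sqrt d$ apart are independent.

Let $\rho_j=M^{J-j}$. A *cluster* has a level $j$, a center $z$ and an orthonormal frame. We start with one cluster of level 0.

- If $j<J$, the cluster's *cube* has center $z$ and side $\rho_j$, and is aligned with the frame. Its children are centered at those points of a fresh Matérn process, scaled by $\rho_{j+1}$, that lie in the cube. In *local coordinates* the cube is the unit cube. A child at local position $x$ independently gets type $\iota=(i,\pm)$ with probability $\chi_\iota(x_1)$. Its frame is the parent's frame, rotated in the $(e_1,e_i)$-plane to take $e_1$ to $u_\iota$.
- If $j=J$, the cluster is a *pair*: a *client* at $z$, and a *site* one unit away along the first axis of the frame.

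For Theorem 2 we instead set $a=A=1$ and $\theta=0$, and point every pair along $(1,\dots,1)/\sqrt d$. The field $V$ is then this constant vector.

The expected number of children is $N=\beta M^d$. By induction, the points of a level $j$ cluster lie within $\sqrt d\rho_j$ of its center. Centers of distinct level $j$ clusters are at least $5\sqrt d\rho_j$ apart, so their points are at least $2\rho_j$ apart.

We will repeatedly use the following tail bound. Condition on levels $0,\dots,j-1$. Let $X$ be a sum over level $j$ clusters of terms bounded in absolute value by $w$, each determined by the cluster's center and frame. Suppose the terms vanish for centers outside $t$ fixed grid cubes of side $\rho_j$. Each cube holds at most one center, and the cubes split into $O(1)$ families within which they are independent. Hoeffding's inequality gives
$$\Pr[\,|X-\mathbb EX|>\varepsilon wt\,]=O(1)\,e^{-\Omega(\varepsilon^2t)}.\tag{1}$$
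There are never more than $\exp O(m^2\log m)$ clusters. So an event that fails for each cluster with conditional probability at most $e^{-\sqrt M}$ holds for all of them with probability $1-o(1)$.

**Lemma 4** *With probability $1-o(1)$, every cluster of level $j<J$ has $(1\pm\frac1{2J})N$ children, and every point of its cube is within $O(\rho_j/\sqrt M)$ of a site. The number of level $j$ clusters is then between $N^j/2$ and $2N^j$, for all $j\le J$.*

**Proof:** Apply (1) to the number of children centered in the cube, and in each subcube of a grid of spacing about $\rho_j/\sqrt M$. Every cluster then has a child, and hence contains a site. ∎

### 2.1 The flux argument

For a cluster $Q$ with center $z_Q$, let $q_Q(R)$ be the number of its clients in $R$ minus the number of its sites in $R$. For a cluster $P$ of level $j<J$, define in its local coordinates
$$S_P(R,f)=\sum_{Q\text{ child of }P}f(z_Q)\,q_Q(R),\qquad \Phi(R,f)=\int_{\partial R}f\,V\cdot\nu,$$
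where $\nu$ is the outer normal. Put $H=J-j$ and $F=N^H/\rho_j$.

**Lemma 5 (Flux Lemma)** *With probability $1-o(1)$, for every such $P$, every convex $R$, and every 1-Lipschitz $f$ supported in the unit cube,*
$$S_P(R,f)=F\Big(\cos^{H-1}\theta\cdot\Phi(R,f)+O\big(M^{-1/4d}/\ell\big)\Big).$$

**Proof:** We may intersect $R$ with a ball of radius $2\sqrt d$. In local coordinates a pair has length $\omega=M^{-H}$, so $F=N^H\omega$.

*The mean.* A child of type $\iota$ has $N^{H-1}$ pairs in expectation. Draw a pair from its normalized expected distribution of pairs. Let $Y$ be the position of the client relative to the child's center, and $W$ the vector from client to site. The law of $(Y,W)$ depends only on $\iota$, and $|Y|,|W|=O(1/M)$. All types are equally likely at every level, so $\mathbb EW=\omega\cos^{H-1}\theta\,u_\iota$. (For Theorem 2, $W=\omega V$.)

Write $g=f\chi_\iota$, which is $O(1/\ell)$-Lipschitz. Type $\iota$ contributes to $\mathbb ES_P$ an amount $N^H$ times the expectation of
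$$\int_R\big[g(p-Y)-g(p-Y-W)\big]dp=\int_0^1\!\!\int_{\partial R}g(p-Y-\xi W)\,W\cdot\nu\;dp\,d\xi ,$$
where we used the divergence theorem. The right side is $\int_{\partial R}g\,W\cdot\nu+O(\omega/\ell M)$. So $\mathbb ES_P$ satisfies the claimed estimate.

*The fluctuation.* Let $S_h$ be the expectation of $S_P$ given the first $h$ generations below $P$. Fix $1\le h\le H$, condition on $h-1$ generations, and put $\tau=M^{-h}$. For $Q$ in generation $h$, let $\bar q_Q$ be the expectation of the measure $q_Q$ given the center and frame of $Q$. Then $S_h$ is the sum of the numbers $\bar q_Q(R)$, each weighted by a value of $f$.

The measure $\bar q_Q$ has total mass zero and lives within $\sqrt d\tau$ of $z_Q$. By (F1), only centers in $t=\Theta(\tau^{1-d})$ cubes contribute. Its total variation is at most
$$w=O\big(N^{H-h}\omega/\ell\tau\big),\qquad\text{so that}\qquad wt=O(F\beta^{-h}/\ell).$$
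For $h=H$ this is trivial. For $h<H$, the center of a child of $Q$ of a given type has density proportional to a rescaled $\chi_\iota$ on the cube of $Q$. Translating that density by $\omega$ changes it by $O(\omega/\ell\tau)$ in $L_1$, which gives the bound.

Take a $\tau^{5/4}$-net of convex sets and a $\tau^{1/2d}$-net of functions. By (F2) there are $\exp O(\tau^{-5(d-1)/8})$ net pairs $(R',f')$. For each, let $\Sigma$ be the $2\tau^{5/4}$-neighborhood of $\partial R'$ and put $X=\sum_Q|\bar q_Q|(\Sigma)$. Centers have intensity $O(\tau^{-d})$, and different parents occupy disjoint balls. Hence
$$\mathbb EX=O(w\tau^{-d}\operatorname{vol}\Sigma)=O(wt\,\tau^{1/4}).$$
Apply (1) with $\varepsilon=\tau^{1/8}$ to $X$ and to $S_h(R',f')$. The failure probability is $\exp(-\Omega(\tau^{-3(d-1)/4}))$, and it keeps this form after summing over the net.

Now take any $(R,f)$ and its net pair $(R',f')$. By convexity $R\triangle R'\subseteq\Sigma$. So for every outcome,
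$$|S_h(R,f)-S_h(R',f')|\le X+O(wt\,\tau^{1/2d}).$$
Taking expectations bounds the corresponding difference for $S_{h-1}$. Therefore
$$|S_h(R,f)-S_{h-1}(R,f)|=O(wt\,\tau^{1/4d})=O(F/\ell)\,(M^{-1/4d}/\beta)^h .$$
Sum over $h$. The total failure probability for $P$ is below $e^{-\sqrt M}$. ∎

## 3 Lower bounds and a structure theorem

Fix an outcome satisfying Lemmas 4 and 5, and let $k$ be the number of pairs. The instance has $k$ medians and capacity $B=4k^2$. It has one point at each client and $B-1$ points at each site. There are $4k^3\le32M^{3dJ}\le n$ points, and the spread is $O(M^J)\le n$. Medians at the sites give $\mathrm{OPT}\le k$.

Consider a light solution of cost $T$, with at most $m^{d-1}$ portals per cell. Since $k=n^{\Omega(1)}$, we may assume $T\le k^2$.

Let $D(x,y)$ be the length of the shortest path from $x$ to $y$ that visits, in any order, a portal of each cell containing exactly one of them. It satisfies the triangle inequality, and no light path is shorter. For a site $y$, let $z(y)$ be a median minimizing $\varepsilon_y=D(y,z(y))$. As $(B-1)\varepsilon_y\le T$, we have $\varepsilon_y<1/2$. So the $z(y)$ are distinct and account for all the medians. Each client pays at least $1-\sum_y\varepsilon_y$, whence
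$$T\ge k+(B-1-k)\sum_y\varepsilon_y\ge k+\frac B2\sum_y\varepsilon_y.\tag{2}$$

### 3.1 Test functions

Fix a cluster of level below $J$ and work in its local coordinates. By Lemma 4, every point of the unit cube is within $O(M^{-1/2})$ of a median. A *test* is a cell $R$ together with a 1-Lipschitz function $f$, supported in the unit cube, that vanishes within $3\sqrt d/M$ of the portals of $R$.

**Lemma 6** *Let $I$ be an axis-parallel box in the unit cube with first side $s$ and other sides $s/A$, where $s/\ell$ exceeds a large constant. There is a test $(R,f)$ with*
$$\Phi(R,f)=\Omega(\operatorname{vol}(I)/Am),$$
*such that $f$ is supported in the interior of $I$ and within $sa/Am$ of $\partial R$.*

**Proof:** *A balanced cell.* Stretch $I$ to a unit cube. The medians are then $\sigma$-dense in it, with $\sigma=o(1)$. By (F1) the root fills $1-o(1)$ of $I$. Take a lowest cell that fills more than half of $I$. All but $o(1)$ of its volume in $I$ is within $\sigma$ of its own medians. So it is not a leaf, and by (F1) some child $R$ fills between $1/4b$ and $1/2$ of $I$.

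*A piece of its boundary.* Divide the stretched $I$ into closed cubes of a small constant side $\eta$. An $O(\eta)$ fraction of them meet $\partial R$. Pick two cubes independently and uniformly, and move from the first to the second by changing one coordinate at a time. Each of the $d+1$ cubes visited is uniformly distributed. So with positive probability the first is inside $R$, the last is outside, and none meets $\partial R$.

Hence some inside cube and some outside cube differ in just one coordinate $i$. Reflect that coordinate so that the outside cube is the upper one. Between the two cubes, $\partial R$ is the graph $x_i=h(x')$ of a concave function on their common base. Let $U$ be the concentric half-size base and $\Gamma$ the graph over $U$. Being concave and bounded, $h$ has slope $O(1)$ on $U$. Now undo the stretching. The other points of $\partial R$ over $U$ are at least $\eta s/A$ from $\Gamma$.

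Let $3\sqrt d/M\le r\le sa/Am$. Suppose $g$ is 1-Lipschitz, supported in $U$, bounded by $r$, and zero within $r$ of the projections of the portals of $R$. Then
$$f(x)=\tfrac12\operatorname{sign}g(x')\cdot\max\{0,\,|g(x')|-\operatorname{dist}(x,\Gamma)\}$$
is a test function with the required support, because $a/m=o(1)$. Moreover
$$\Phi(R,f)=\tfrac12\int_Ug\;V\cdot(e_i-\nabla h).\tag{3}$$
It remains to choose $g$. Below, $\eta'$ is a small constant, and we may replace $g$ by $-g$.

*Case $i=1$.* Let $r=\eta's/Am$. Let $g$ be the distance, capped at $r$, to the union of the complement of $U$ and the $r$-balls around the projected portals. The doubled balls have total measure $O(mr)^{d-1}$, so $g=r$ on at least half of $U$.

We have $|\nabla h|=O(A)$ and $|V_1|=\cos\theta$, and the rest of $V$ has norm at most $\theta$. Since $\theta A=1/a\le1/c_1$, the factor $V\cdot(e_1-\nabla h)$ has constant sign and magnitude at least $1/2$. So (3) is $\Omega(r(s/A)^{d-1})$, as required.

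For Theorem 2 this argument covers every $i$: the function $h$ is constant and $|V_i|=1/\sqrt d$.

*Case $i\ge2$.* Let $r=\eta'sa/Am$. Choose a positive $\Delta=O(\ell)$ such that translation by $\Delta$ takes intervals of type $(i,-)$ to intervals of type $(i,+)$, with signs read after the reflection. Let $U^-$ consist of those $x'\in U$ for which $x'+\Delta e_1\in U$ and $x_1$ is in the middle half of an interval of type $(i,-)$. Its measure is $\Theta(s^{d-1}/A^{d-2})$.

Let $g_0$ be the distance, capped at $r$, to the union of the complement of $U^-$, the $r$-balls around the projected portals, and the translates of these balls by $-\Delta e_1$. We have $(mr)^{d-1}=(\eta's)^{d-1}/A^{d-2}$ and $r=o(\min\{\ell,s/A\})$. So $g_0=r$ on at least half of $U^-$.

Put $g(x')=g_0(x'-\Delta e_1)-g_0(x')$. The two terms have disjoint supports, so $g$ is 1-Lipschitz. The integral in (3) equals
$$\int g_0(x')\Big[2\sin\theta+\cos\theta\,\big(\partial_1h(x')-\partial_1h(x'+\Delta e_1)\big)\Big]dx'.$$
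By concavity the bracket is at least $2\sin\theta$. Thus
$$\Phi(R,f)=\Omega(\theta rs^{d-1}/A^{d-2})=\Omega(s^d/A^dm),$$
which is the claimed bound. ∎

**Lemma 7** *There is a family of $O(\ell^{-d}A^{d-1})$ tests with disjoint supports and $\sum\Phi(R,f)=\Omega(\log m/Am)$.*

**Proof:** Let $\Lambda$ be a large constant integer. At stage $p=0,1,\dots$, tile the unit cube with the boxes of Lemma 6 for $s=\Lambda^{-p}$. The lemma applies for $\Theta(\log m)$ stages. Use it on each box that misses all earlier supports.

Consider a box of stage $p$ that received a test. By (F1), applied after stretching, the support meets an $O(\Lambda^{p-p'}+a/m)$ fraction of the box's subboxes of stage $p'>p$. Summing over $p$, the fraction of boxes lost at any stage is $O(1/\Lambda+a\log m/m)\le1/2$. So each stage contributes $\Omega(1/Am)$. ∎

### 3.2 Proof of Theorems 1 and 2

For each cluster $P$ of level $j<J$, take the tests of Lemma 7. For a client or site $p$ in the child $Q$ of $P$, put
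$$G_P(p)=\rho_j\sum_{(R,f)}f(z_Q)\,\mathbf 1_R(p),$$
with $f$ evaluated in local coordinates. Put $G_P=0$ outside $P$, and $G=\sum_PG_P$.

**Lemma 8** *Any two clients or sites $p,p'$ satisfy $|G(p)-G(p')|=O(\max\{0,D(p,p')-1\})$.*

**Proof:** Let $\lambda=D(p,p')$. We claim that $G_P(p)-G_P(p')$ is zero if $\lambda<2\rho_{j+1}$, and is $O(\min\{\lambda,\rho_j\})$ otherwise. We always have $|G_P|\le\rho_j$. If just one of the points is in $P$ then $\lambda\ge2\rho_j$, and the claim holds.

Suppose both are in $P$. A cell that separates them has a portal within $\lambda$ of each.

If $\lambda<2\rho_{j+1}$, they lie in the same child $Q$. Every separating cell has a portal within $3\sqrt d\rho_{j+1}$ of $z_Q$, so its test function vanishes there, and the difference is zero.

Otherwise, at most two tests contribute, since supports are disjoint. The centers of the children containing $p,p'$ are $O(\lambda)$ apart. If the cell of a test separates the points, these centers are also within $O(\lambda)$ of one of its portals. Either way the test contributes $O(\lambda)$.

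At most two clusters per level matter. Summing over levels gives $O(\lambda)$, and gives zero when $\lambda<2$. ∎

Let $\Psi$ be the sum of $G$ over clients minus its sum over sites. For $c_0$ large, the errors in Lemma 5, summed over the tests of a cluster, are $o(F/Am)$. Lemmas 4, 5 and 7 give
$$\Psi=\sum_P\rho_j\sum_{(R,f)}S_P(R,f)=\sum_{j<J}\Omega\Big(N^jN^{J-j}\frac{\log m}{Am}\Big)=\Omega\Big(\frac{k\log n}{Am}\Big).$$

On the other hand, every median serves exactly $B$ points. If the input point $p$ is served by $z(y_p)$, then $\Psi=\sum_p(G(p)-G(y_p))$. The distance $D(p,y_p)$ exceeds the length of the path of $p$ by at most $\varepsilon_{y_p}$, and it is at least 1 for each of the $k$ clients. By Lemma 8 and (2),
$$\Psi=O\Big(T-k+B\sum_y\varepsilon_y\Big)=O(T-k).$$

Hence $T\ge(1+\Omega(\log n/Am))\,k$. With $A=\Theta((\log n/\log m)^{(d-1)/2d})$ this is Theorem 1, and with $A=1$ it is Theorem 2. ∎

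For bipartite matching between clients and sites, let the sites play the role of medians. The proof applies with every $\varepsilon_y=0$.

### 3.3 A matching structure theorem in the plane

We now prove Theorem 3, with fresh notation. It suffices to use $O(m)$ portals per cell, where $m\le n$ is a large power of two and $\log n=O(m^2)$.

Scale the smallest nonzero input distance to 1, so that OPT is zero or at least 1. Take an optimum with medians in the convex hull of the input. Move each median in turn onto an input point or an earlier median, if there is one within $1/nm$. This costs at most $\mathrm{OPT}/m$. After rescaling, all nonzero distances among points and medians lie in $[1,L]$, with $L=n^3$. Let $T$ be the cost of this solution.

Put $M=m^8$ and $A=(\log L/\log m)^{1/4}=O(\sqrt m)$. Let $s_0\in[8AL,16AL)$ be a power of two, and let $s_j=s_0M^{-j}$. Let $J=O(A^4)$ be the first index with $s_J<1/2$, and put $\delta=s_{J+1}$.

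Direct each segment of the solution toward its median, and divide it into *arcs* of length between $\delta/2$ and $\delta$. An arc $e$ has tail $x_e$, head $y_e$, length $|e|$ and unit direction $v(e)$. Let $\mu$ put mass $|e|$ at each $x_e$, and let $\operatorname{len}(C)$ be the length of the solution inside a set $C$.

#### 3.3.1 Patching

We will divide a square recursively by straight cuts in general position. Each cut gets portals, including its two ends. The portals of a cell are its corners and the portals of cuts that lie on its sides.

On a cut, let $\varphi$ put mass $\pm1$ at each crossing of an arc, according to its direction. Let $W(\varphi)$ be the least cost of moving $\varphi$ along the cut to the portals, where opposite masses may cancel. The function $W$ is subadditive.

**Lemma 9** *There is a light solution with the same medians and loads, of cost at most $T+2\sum W(\varphi)$, summed over all cuts.*

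**Proof:** Regard the solution as an integral flow. On one side of each cut add an optimal integral flow that carries $\varphi$ to the portals, and on the other side add its reverse. The cut is now crossed only at portals. The added flows pass between leaves only at ends of later cuts, and such a point is a corner of every cell entered or left there. Decompose the flow into paths. A path enters and leaves cells only at their portals, so it is light. ∎

#### 3.3.2 Straightening the arcs

Fix a system of dyadic squares with sides from $\delta$ to $s_{-1}$. There are $K=O(\log L)=O(m^2)$ sizes. By averaging over translations, we may assume that the length of the solution within $4As_j$ of the grid lines of spacing $s_{j-1}$, summed over $0\le j<J$, is $O(TAK/M)$.

For an integer $i$, call a square of side $r$ *$i$-heavy* if its mass is at least $M^{-i}r$. Partition the arcs into *$i$-classes* as follows. An arc whose tail is in an $i$-heavy square of side $\delta$ is a class by itself. Other arcs are grouped by the smallest $i$-heavy square containing their tail. Those with no such square form one class.

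An $i$-heavy square is $(i+1)$-heavy, so the $(i+1)$-classes refine the $i$-classes. Let $v_i(e)$ be the length-weighted mean of $v$ over the $i$-class of $e$. This is a martingale bounded by 1, so orthogonality of its increments gives
$$\sum_i\sum_e|e|\,|v_{i+13}(e)-v_i(e)|^2\le13\,T.\tag{4}$$

To *$i$-straighten* $e$ is to move its head to $y'_e=x_e+|e|v_i(e)$. For a square $U$ and an oriented line $H$, let $X_U(H)$ be the resulting change in the net number of crossings of $H$ by arcs with tails in $U$. We measure lines by angle and offset.

**Lemma 10** *If $U$ is $i$-heavy, then $\int X_U(H)^2\,dH=O(K^2M^{-i}\mu(U))$.*

**Proof:** Put $\lambda=M^{-i}$. The arcs with tails in $U$ form a union of classes, and singletons do not move. By Cauchy–Schwarz over the $K$ sizes, it suffices to treat the classes whose squares have one side $r>\delta$, and to bound their integral by $O(K\lambda)$ times their mass.

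Smaller squares containing a tail of such a class are not heavy. So the class has mass $O(\lambda\min\{t,r\})$ in any disc of radius $t\ge\delta$. Expand the squared sum into pairs of classes $P,P'$, of masses $\mu_P,\mu_{P'}$.

Suppose their squares are within $10r$ of each other. The lines that meet both segments $y_ey'_e$ and $y_fy'_f$ have measure $O(|e||f|/(\delta+|x_e-x_f|))$. For fixed $e$, the sum over $f$ in the $O(1)$ nearby classes is $O(K\lambda|e|)$.

Suppose the squares are at distance $t>10r$. Let $q_P$ put mass $+1$ at $y_e$ and $-1$ at $y'_e$ for each $e\in P$. The measure of the lines separating two points is proportional to their distance. So the pair contributes a constant times
$$\iint|p-p'|\,dq_P(p)\,dq_{P'}(p').$$
Near the square of $P$, the function $p\mapsto\int|p-p'|\,dq_{P'}(p')$ has second derivatives $O(\mu_{P'}/t^2)$. Since $\sum_{e\in P}(y_e-y'_e)=0$, the contribution is $O(\mu_P\mu_{P'}r/t^2)$. Finally, $\mu_{P'}=O(\lambda r)$, and $r^2/t^2$ sums to $O(K)$ over the squares of side $r$. ∎

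Let $Z$ be a square of side $z=s_{j-1}$ and positive mass, where $0\le j<J$. Define $i=i(Z)$ by
$$M^3\mu(Z)/z\le M^{-i}<M^4\mu(Z)/z .$$
Any $i$-heavy square inside $Z$ has side at most $\rho=z/M^3=s_{j+2}$. The arcs with tails in $Z$ but in no such square lie in a single $i$-class. Call its mean $w_Z$, with $w_Z=0$ if there are no such arcs.

Divide $Z$ into $M^6$ *patches* of side $\rho$. In the $(i+13)$-heavy patches, $(i+13)$-straighten the arcs. In the other patches leave them alone, so that $X_U=0$. These other patches have total mass at most $\mu(Z)/M$.

The lines with $X_U\ne0$ have measure $O(\rho)$. By Lemma 10 and Cauchy–Schwarz,
$$\sum_U\int|X_U|\,dH=O\Big(KM^3\sqrt{\rho M^{-i-13}\mu(Z)}\Big)=O(K\mu(Z)/M^3).$$
So there is a direction $u_Z$, within angle $1/M$ of $w_Z$ if $w_Z\ne0$, such that
$$\sum_U\int_{H\parallel u_Z}|X_U(H)|\le\mu(Z)/M,\tag{5}$$
where the integral is over offsets.

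#### 3.3.3 The dissection

Each cell $C$ has an axis $u$, initially that of its parent. Its *size* $s(C)$ is the larger of its extent along $u$ and $A$ times its extent along $u^\perp$. The root is a square of side $6L$ centered at an input point, with its axis along a side.

Round $j=0,\dots,J-1$ starts from cells of size at most $s_j$. Such a cell is *regular* if it is a rectangle aligned with its axis and its $2As_j$-neighborhood lies in a single square $Z$ of side $s_{j-1}$. A regular cell changes its axis to $u_Z$, if $\mu(Z)>0$. Other cells keep theirs.

We then cut, recursively, every cell of size more than $s_{j+1}$. The cut is perpendicular to the direction that determines the size, and lies in the middle third of the extent. It is *lengthwise* if parallel to $u$, and *crosswise* otherwise. It gets $m+1$ equally spaced portals.

A point lies in $O(\log m)$ cells per round, and the final cells have diameter below 1. Axes change only at rectangles, so every cell has at most eight sides.

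A lengthwise cut of a cell $C$ that descends from a regular cell of its round gets extra portals. Let $C^+\subseteq Z$ be the $s(C)$-neighborhood of $C$, and put
$$\lambda_C=\frac{\mu(C^+)}{m^{1/3}s(C)}\le\frac{M^2\mu(Z)}z.\tag{6}$$
Consider an arc with tail within $\delta$ of $C$. It is *shielded* if, for some $r\in[\delta,2\rho]$, the disc of radius $r$ around its tail has mass at least $\lambda_Cr$. Otherwise it is *exposed*.

Choose one witnessing disc for each shielded arc. Greedy selection by decreasing radius gives disjoint discs whose triples cover all of them. The selected discs lie in $C^+$, so their radii sum to at most $m^{1/3}s(C)$. We add a portal in every tripled disc that the cut meets. A random cut meets $O(Am^{1/3})=o(m)$ of them in expectation.

For a uniformly random position in the middle third, consider three quantities:

- the number of extra portals;
- the length of the solution in $C$ within $2s(C)/M$ of the cut, whose mean is $O(A\operatorname{len}(C)/M)$;
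- the upper bound on $W(\varphi)$ given in Section 3.3.4.

By Markov's inequality, we can fix a position at which each is at most four times its mean. Every cell then has $O(m)$ portals.

**Lemma 11** *An arc exposed in a cell with square $Z$ has $v_{i(Z)}(e)=w_Z$. Among the rounds in which a given arc is exposed, each value of $i(Z)$ occurs $O(1)$ times.*

**Proof:** Suppose $x_e$ lies in an $i(Z)$-heavy square of side $r$ inside $Z$. Then $r\le\rho$, and by (6) the disc of radius $2r$ shields $e$. This proves the first claim.

Let $e$ be exposed in $C$ in round $j$, and in $C'$ in round $j'\ge j+3$. Let the squares be $Z,Z'$, with sides $z,z'$. The discs around $x_e$ of radii $2z'$ and $3s(C')$ contain $Z'$ and $C'^+$ respectively. Both radii lie in $[\delta,2s_{j+2}]$. Exposure in $C$ therefore gives
$$\mu(Z')/z'<2\lambda_C,\qquad\lambda_{C'}<3m^{-1/3}\lambda_C .$$
By (6), a constant number of such steps lowers $\mu(Z)/z$ by a factor greater than $M$. This increases $i(Z)$. ∎

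#### 3.3.4 Bounding the cost

Write $s=s(C)$. We bound the mean of $W(\varphi)$ for each kind of cut.

*Crosswise cuts.* The expected number of crossings is $O(\operatorname{len}(C)/s)$, and each moves at most $s/Am$. The total over all cells is $O(TK/Am)$.

*Lengthwise cuts from irregular cells.* Moving every crossing costs $O(A\operatorname{len}(C)/m)$ in expectation. An irregular cell of round $j$ that meets the solution either lies within $4As_j$ of the grid of spacing $s_{j-1}$, or has a side older than its current axis. In the second case the side lies on the cut of a cell $C_0$ from round $j-2$ or earlier, since the boundary of the root is too far away. The cell is then within $2s(C_0)/M$ of that cut.

By our choices, the irregular cells contain total length $O(TAK/M)$. Their lengthwise cuts cost $O(TA^2K^2/Mm)=O(T/m)$.

*Lengthwise cuts from regular cells.* Let $\varphi'$ record the crossings after straightening in $Z$. We use $W(\varphi)\le W(\varphi-\varphi')+W(\varphi')$.

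A piece of arc in $C$, straightened or not, is crossed with probability $O(A/s)$ times its extent along $u^\perp$. Since $s>M\rho$, charging $O(\rho)$ to every crossing of either kind costs $O(TAK/M)=O(T/m)$ over all rounds. We make this charge once. It pays for moving the shielded crossings of $\varphi'$ to the extra portals.

For $\varphi-\varphi'$, treat each patch $U$ separately, and let $H$ be the line of the cut. If some of its crossings with $H$ fall outside the cut, then those on the cut are within $O(\rho)$ of an end, and are paid for. Otherwise gather them at one point, and carry the net mass to a portal at cost at most $s|X_U(H)|$. For given $U$ and almost every $H$, the latter cost arises in only $O(\log m)$ cells of the round, because they must all contain a given crossing point. By (5) these costs have total mean $O(A\log m\cdot\mu(Z)/M)$ for each $Z$, and $O(T/m)$ overall.

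The exposed crossings of $\varphi'$ remain, and each moves at most $s/m$. Arcs in patches left alone contribute $O(T/m)$ overall, since their mass is at most $\mu(Z)/M$. By Lemma 11, any other exposed arc has, after straightening, extent along $u_Z^\perp$ at most
$$|e|\big(|v_{i+13}(e)-v_i(e)|+1/M\big),\qquad i=i(Z).$$
It pays $O(A\log m/m)$ times this extent in the round. Sum over arcs and over the rounds in which they are exposed. By Cauchy–Schwarz, Lemma 11 and (4), the extents add up to $O(T\sqrt J)$.

Altogether, since $K=O(A^4\log m)$ and $J=O(A^4)$,
$$\sum W(\varphi)=O\Big(\frac{TK}{Am}+\frac{TA\sqrt J\log m}{m}\Big)=O\Big(\frac{T(\log L)^{3/4}(\log m)^{1/4}}m\Big).$$
Lemma 9 now gives Theorem 3. ∎

## 4 Further work

We have shown that Theorem 1 is tight only for $d=2$. In higher dimensions a flow added along one cut crosses later cuts away from their portals, so Lemma 9 needs a replacement. Convexity is also essential to our proof of Lemma 6, since a sufficiently winding boundary could follow the field $V$. It would be interesting to know the trade-off between the number of portals and the number of sides of a nonconvex cell.

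## References

[1] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

[2] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 1990.

[3] N. Alon, R. Karp, D. Peleg and D. West. A graph-theoretic game and its application to the k-server problem. *SIAM J. Comput.* 24, 1995.

[4] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[5] S. Arora, P. Raghavan and S. Rao. Approximation schemes for Euclidean k-medians and related problems. *STOC*, 1998.

[6] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[7] D. Carroll and A. Goel. Lower bounds for embedding into distributions over excluded minor graph families. *ESA*, 2004.

[8] K. Cheng, G. Mo and H. Ding. Constant-factor approximation for capacitated clustering in low dimension with (1+ε)k centers. arXiv:2610.40625, 2026.

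[9] V. Cohen-Addad. Approximation schemes for capacitated clustering in doubling metrics. *SODA*, 2020.

[10] V. Cohen-Addad, A. Feldmann and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM* 68, 2021.

[11] V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.

[12] C. Gartland and M. Ostrovskii. Lower estimates for L₁-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

[13] C. Gartland, M. Ostrovskii, Y. Rabani and R. Young. L₁-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.

[14] R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.

[15] S. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean k-median problem. *SIAM J. Comput.* 37, 2007.

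[16] A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[17] B. Matérn. *Spatial Variation*. Second edition, Springer, 1986.

[18] A. Naor and G. Schechtman. Planar earthmover is not in L₁. *SIAM J. Comput.* 37, 2007.

[19] A. Naor and R. Young. Foliated corona decompositions. *Acta Math.* 229, 2022.
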